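# Polynomial-Time Measurement Design for Vector Count Data: Exact Exponents for Each Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computational cost of designing projections for a vector Poisson measurement model. The prior is any explicitly given distribution of finite support, and the rates are scaled so that each row of the measurement matrix collects at most one expected count. The benchmark is the most informative fixed matrix with $m$ rows. We give a randomized polynomial-time design that measures in $r$ rounds and matches this benchmark up to a small additive error, for signal recovery and classification simultaneously. Up to logarithmic factors, it uses $m^{2^r/(2^r-1)}$ binary rows: $m^2$ without feedback, $m^{4/3}$ with two rounds and $m^{8/7}$ with three. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this exponent is optimal for every fixed $r$, even for retaining a constant fraction of the mutual information. Under the same assumption, the mutual information of the best fixed matrix cannot be attained within any constant factor in polynomial time. A near-linear number of rows takes $\Theta(\log\log m)$ rounds, unless NP has randomized quasi-polynomial algorithms.

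## 1 Introduction

Mutual information is a standard criterion for choosing compressive measurements. Its gradient is governed by conditional-mean estimation, in both Gaussian [1] and Poisson [2, 3] channels, and this has led to practical methods for designing projections [4]. Wang, Carlson, Rodrigues, Wilcox, Calderbank and Carin [5] derived the gradient for the vector Poisson model. They used gradient ascent, followed by thresholding, to design binary matrices for word counts and for a photon-counting spectrometer [6]. The designed matrices clearly outperformed random ones.

That work leaves open how close any efficient method can come to the best matrix. The theory of Poisson compressive sensing [7, 8] analyzes given families of matrices and does not address this question. We know of no earlier approximation guarantee or inapproximability result for it.

This paper answers the question for explicitly given priors of finite support, with the cost of a design measured by its exposure time. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, an efficient designer needs about $m^2$ rows in the worst case to match the best $m$ rows, and about $m^2$ suffice. The obstruction is shot noise. A mask must avoid the coordinates that happen to be bright, and doing this for all possible signals at once encodes graph coloring.

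The obstruction weakens quickly if the designer may look at some counts before choosing further rows. With $r$ rounds of measurement, the optimal exponent is exactly

$$\alpha_r=\frac{2^r}{2^r-1}.$$

The benchmark itself uses no feedback, so a designer with unlimited computation would need only one round and $m$ rows. The trade-off between rounds and rows is therefore entirely computational. We also show that it disappears when the dark current dominates the signal, the regime closest to the Gaussian model.

## 2 Mutual Information and Efficient Measurement Design

### 2.1 Motivation

Counts from different rows are independent given the signal $X$, so $I(X;Y)$ is submodular in the set of rows. If the candidate rows are listed explicitly, greedy selection essentially attains a fraction $1-1/e$ of the optimum [9]. A micromirror array, however, offers $2^n$ candidates, and the difficulty lies in finding a good next row. The noise in a row depends on the signal. Its value must therefore be averaged over outcomes of the earlier rows, each of which implies a different noise level.

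### 2.2 Existing results

Hardness is known for neighboring problems, including information-theoretic clustering [10] and exact design of coherent phase masks [11]. Grouping Poisson readouts to preserve Fisher information has been cast as a clustering problem [12].

The statistical value of feedback has been studied in sparse recovery [13, 14] and in experimental design with unequal variances [15]. A square-root recursion like ours, ending after $\log\log$ rounds, appears in batched bandit problems [16]. The limits proved in these settings are information-theoretic.

Several of our tools are borrowed. Gaussian rounding of a semidefinite relaxation follows Nesterov [17]. Bhaskara et al. [18] split a real vector into level sets, at polylogarithmic cost, to optimize a single quadratic ratio. Bounding accumulated conditional variances by an entropy is familiar from correlation rounding [19]. The lower bound uses the weighted Caro–Wei inequality, in the form found in [20]. The main new ingredients are a relaxation whose error is proportional to the *remaining* uncertainty, and a nested reduction that forces the same recursion.

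### 2.3 Conditional-mean estimation

The algorithm never finds the best matrix. It gathers enough data that a conditional mean $\hat X$ predicts the response of each fixed mask to within its shot noise. The output of any fixed matrix, including the best one, can then be simulated from $\hat X$. This is why one design serves for both recovery and classification.

## 3 Design for Vector Poisson Data

### 3.1 Model

An *instance* consists of a prior on $L\ge2$ vectors $x_1,\dots,x_L\in\mathbb R_+^n$ and a dark current $\lambda\ge0$. All data are rational, and

$$\|x_c\|_1+\lambda\le1\qquad(c=1,\dots,L).\tag{1}$$

The signal $X$ is drawn once from the prior. A row, or mask, $\phi\in[0,1]^n$ returns a Poisson count with mean

$$f_\phi(X)=\phi\cdot X+\lambda,$$

with fresh noise for each row. Thus a fixed matrix $\Phi$ returns $Y_\Phi\sim\mathrm{Pois}(\Phi X+\lambda\mathbf 1)$. This is the model of [5] with a common dark current. A *label* $C$ is a random variable with at most $L$ values that affects the counts only through $X$. The case $C=X$ is signal recovery.

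Condition (1) fixes the unit of time. If the peak rate is bounded by an integer $B$, one row is equivalent to $B$ copies of that row with all rates divided by $B$, since the sum of the copies is sufficient. The number of rows thus measures exposure time, and repeated rows are counted with multiplicity.

An *$r$-round designer* measures with $r$ matrices in succession. Each may depend on the earlier counts and on internal coins. We write $Y$ for the full record of coins and counts. One round means a matrix chosen without feedback, as in [5]. Polynomial time means polynomial in $m$ and in the length of the instance. Logarithms are natural unless marked, and $h$ denotes binary entropy.

### 3.2 An Efficient Design for Recovery and Classification

**Theorem 1.** *Let an instance, integers $m,r\ge1$ and $\varepsilon\in(0,1/2]$ be given, and put $\ell=\log(nLm/\varepsilon)$. There is a randomized $r$-round designer, with running time polynomial also in $r$ and $1/\varepsilon$, that uses*

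$$O\!\left(r\,\ell^3\,(m/\varepsilon^2)^{\alpha_r}\right)$$

*binary rows and outputs $\hat X\in\mathbb R^n_+$ with the following property. For every fixed $\Phi\in[0,1]^{m\times n}$, the simulated counts $\hat Y_\Phi\sim\mathrm{Pois}(\Phi\hat X+\lambda\mathbf 1)$ satisfy*

$$d_{\rm TV}\big((X,Y_\Phi),(X,\hat Y_\Phi)\big)\le\varepsilon.\tag{2}$$

*Consequently, for every label $C$, including $C=X$,*

$$I(C;Y)\ge\max_{\Phi\in[0,1]^{m\times n}}I(C;Y_\Phi)-\varepsilon\log L-h(\varepsilon).\tag{3}$$

Taking $\varepsilon$ of order $1/\log L$ makes the loss in (3) an arbitrarily small constant, at a further polylogarithmic cost.

### 3.3 Optimality of the Exponents

The lower bounds apply even to the much weaker guarantee

$$I(X;Y)\ge\eta\max_{\Phi\in\{0,1\}^{m\times n}}I(X;Y_\Phi)-\frac1\eta.\tag{4}$$

**Theorem 2.** *Fix $r\ge1$ and $\eta\in(0,1)$, and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

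*(a) No randomized polynomial-time $r$-round designer with at most $m^{\alpha_r-\eta}$ rows guarantees (4).*

*(b) No randomized polynomial-time one-round designer with at most $m\,n^{1-\eta}$ rows guarantees (4).*

*Both statements allow the designer rows with entries in $[0,1]$. They hold already for instances with $\lambda=0$ and $n,L\le m^{O(1)}$. They also hold when $X$ is replaced on both sides of (4) by a label supplied with the instance.*

On these instances $\ell=O(\log m)$ for $\varepsilon$ of order $1/\log L$, so Theorems 1 and 2 determine the exponent exactly. Part (b) concerns the optimization problem of [5] directly. No efficient method guarantees a constant fraction of its optimum, even with $n^{1-\eta}$ times as many rows.

**Corollary 1.** *The conclusions of Theorem 1 hold with $\lceil\log_2(1+\log_2(m/\varepsilon^2))\rceil$ rounds and $O(\ell^4m/\varepsilon^2)$ rows. Conversely, fix $\eta\in(0,1)$. Suppose that for all large $m$, a randomized polynomial-time designer guarantees (4) with $m\,(\log nLm)^{O(1)}$ rows and at most $\frac17\log_2\log_2m$ rounds. Then every problem in NP has a bounded-error quasi-polynomial-time algorithm.*

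### 3.4 Relationship to signal-independent noise

When the dark current dominates, the variance of a count is nearly independent of the signal, as in the Gaussian model. Feedback is then unnecessary, up to logarithmic factors.

**Proposition 1.** *If $\|x_c\|_1\le\lambda$ for all $c$, the conclusions of Theorem 1 hold with one round and $O(\ell^3m/\varepsilon^2)$ rows.*

All proofs appear in the Supplementary Material.

## 4 Applications

### 4.1 Chemical Libraries and Document Collections

For chemical sensing, the $x_c$ form a library of calibrated spectra and $C$ names the chemical. By (2), if some $m$-row matrix classifies with error probability $P_e$, our design classifies with error at most $P_e+\varepsilon$. The same holds for any loss with values in $[0,1]$. For documents, in the independent-row model of [5], the $x_c$ may be the rate vectors of a finite collection.

### 4.2 Details of the Design

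Each round uses $M\ge2$ rows. Put

$$\zeta=\frac1M,\qquad\rho=51\log(2n)\log M,\qquad\delta=\frac{36(4\rho\log L+5)}{M},$$

and choose $M$ so that $\delta\le(\varepsilon^2/4m)^{\alpha_r}$. Since $\alpha_r\le2$, this is possible with $M=O(\ell^3(m/\varepsilon^2)^{\alpha_r})$. Round $j$ uses the parameter $\sigma=\sigma_j=\delta^{2^{-j}}/18$.

The designer uses only *clicks*, the indicators that counts are nonzero. Let $Q$ be a law on pairs of signals $(X,X')$, and write $D=X-X'$. For a matrix $\Sigma\succeq0$ with all $\Sigma_{ii}\le1$, and for $b>0$, define

$$f_\Sigma(x)=\sum_i\Sigma_{ii}x_i+\lambda,\qquad G_b(z)=\max_{0\le g\le1}\,(gz-\sigma bg^2),$$

$$J_Q(\Sigma,b)=\mathbb E_Q\Big[G_b\big(\sqrt{D^T\Sigma D}\big)-\sigma\big(f_\Sigma(X)-b\big)_+\Big].\tag{5}$$

The function $G_b(\sqrt y)$ equals $y/(4\sigma b)$ for $\sqrt y\le2\sigma b$ and $\sqrt y-\sigma b$ thereafter. It is concave in $y$, so $J_Q$ is concave in $\Sigma$. The number $b$ is a guess for the brightness of a mask, and the second term charges for exceeding it.

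Let $\pi$ be the posterior given the clicks of the earlier rounds. Once $\phi_1,\dots,\phi_k$ have been chosen for the current round, the next row is chosen as follows.

1. Draw $X\sim\pi$, simulate the clicks of $\phi_1,\dots,\phi_k$, and draw $X'$ from the resulting posterior. Call the law of this pair $Q_k$. Form the empirical law $\hat Q_k$ of $16L^2M^2$ independent pairs.
2. Maximize $J_{\hat Q_k}(\Sigma,b)$ to within $\zeta$, over $\Sigma$ and over the grid $b\in\{\zeta,2\zeta,4\zeta,\dots\}\cap(0,4]$.
3. Draw $\gamma\sim\mathcal N(0,\Sigma)$ and, independently, $t\in[\zeta,1/\zeta]$ with $\log t$ uniform. Let $\phi_{k+1}$ be the indicator of $\{i:\gamma_i>t\}$.

The $M$ rows are measured together at the end of the round. After round $r$, the designer outputs the posterior mean $\hat X$.

Step 2 takes polynomial time by the ellipsoid method [21]. Performing the real arithmetic and sampling to polynomially many bits introduces only exponentially small errors. The slack in the choice of $\delta$ absorbs them, and we ignore them below.

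## 5 Conclusions

For explicit finite priors, matching the best $m$ Poisson measurements in polynomial time and $r$ rounds takes $m^{2^r/(2^r-1)}$ rows up to logarithmic factors, and the exponent is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Signal-dependent noise makes fixed design hard, and a few rounds of feedback remove most of the difficulty.

The lower bounds are worst-case and are consistent with the good experimental performance reported in [5]. The upper bound controls exposure time. It does not promise as few distinct masks as the benchmark uses, and it covers continuous priors only through a finite discretization.

---

# Supplementary Material

## 1 Preliminaries

We use two hardness results for the chromatic number of an $N$-vertex graph.

**H1** ([22], building on [23]). For every $\beta>0$, approximating it within $N^{1-\beta}$ is NP-hard.

**H2** ([24]). For every $\beta>0$, approximating it within $N/2^{(\log_2N)^{3/4+\beta}}$ is NP-hard under randomized quasi-polynomial-time reductions.

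We also use a standard continuity bound.

**Lemma 1.** *Let $C$ take at most $k$ values. If $(C,W)$ and $(C,W')$ have the same first marginal and total variation distance $\theta$, then*

$$|I(C;W)-I(C;W')|\le\theta\log k+h(\theta).$$

*Proof.* Couple $W$ and $W'$ maximally given $C$, and let $E$ indicate that they differ, so that $\Pr(E=1)=\theta$. Then

$$H(C|W')\le h(\theta)+H(C|W',E)\le h(\theta)+\theta\log k+(1-\theta)H(C|W,E=0).$$

The last term is at most $H(C|W,E)\le H(C|W)$. The reverse inequality is symmetric. $\square$

## 2 Proof of Theorem 1

Let $Q$ be a law on pairs whose two marginals both equal $\pi$. Define

$$V_\pi(\phi)=\mathrm{Var}_\pi\sqrt{f_\phi(X)},\qquad V_Q(\phi)=\tfrac12\,\mathbb E_Q\Big(\sqrt{f_\phi(X)}-\sqrt{f_\phi(X')}\Big)^2.$$

Throughout, $0<\sigma\le1$. The first lemma below bounds the error of the relaxation (5), and the second analyzes the rounding.

**Lemma 2.** *For every $\phi\in[0,1]^n$ there is a grid point $b$ such that*

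$$J_Q(\phi\phi^T,b)\ge2V_Q(\phi)-18\sigma V_\pi(\phi)-\zeta.$$

*Proof.* Write $f=f_\phi(X)$, $f'=f_\phi(X')$ and $s=\mathbb E\sqrt f\le1$. Let $b$ be the smallest grid point that is at least $2s^2$, so that $b\le4s^2+\zeta$. For $\Sigma=\phi\phi^T$ we have $\sqrt{D^T\Sigma D}=|f-f'|$. In the maximum defining $G_b$, take

$$g=\frac{|\sqrt f-\sqrt{f'}|}{\sqrt f+\sqrt{f'}},$$

with $g=0$ if both rates vanish. Then $\mathbb E\,g|f-f'|=2V_Q(\phi)$. We claim that

$$s^2g^2\le2\big[(\sqrt f-s)^2+(\sqrt{f'}-s)^2\big].\tag{6}$$

If $\sqrt f+\sqrt{f'}\ge s$, the left side is at most $(\sqrt f-\sqrt{f'})^2$, and (6) follows. Otherwise $s<(s-\sqrt f)+(s-\sqrt{f'})$, and (6) follows from $g\le1$.

Taking expectations in (6) gives $b\,\mathbb Eg^2\le16V_\pi(\phi)+\zeta$. Since $\phi_i^2\le\phi_i$, we also have

$$f_\Sigma(X)\le f\le2s^2+2(\sqrt f-s)^2.$$

Hence $\mathbb E(f_\Sigma(X)-b)_+\le2V_\pi(\phi)$. Substituting these bounds into (5) proves the lemma. $\square$

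**Lemma 3.** *For every feasible $(\Sigma,b)$, the random mask $\hat\phi$ of Step 3 satisfies*

$$J_Q(\Sigma,b)\le\frac\rho\sigma\,\mathbb EV_Q(\hat\phi)+6\zeta.$$

*Proof.* Fix a pair $(x,x')$. Put $D=x-x'$ and $z=\sqrt{D^T\Sigma D}$, and let $g\in[0,1]$ attain $G_b(z)$. Identify sets with their indicator masks, and write $\psi_S=(\sqrt{f_S(x)}-\sqrt{f_S(x')})^2$. For every real $\theta$,

$$\psi_S\ge\frac{(\mathbf 1_S\cdot D)^2}{2(f_S(x)+f_S(x'))}\ge\theta\,\mathbf 1_S\cdot D-\frac{\theta^2}2\big(f_S(x)+f_S(x')\big),\tag{7}$$

where $0/0=0$. Let $S_t^\pm=\{i:\pm\gamma_i>t\}$, and define

$$W=\sum_\pm\int_\zeta^{1/\zeta}\psi_{S_t^\pm}\,\frac{dt}t,\qquad\tilde\gamma=\int_\zeta^{1/\zeta}\big(\mathbf 1_{S_t^+}-\mathbf 1_{S_t^-}\big)\,dt.$$

By the symmetry of $\gamma$, we have $\mathbb EW=4\log(1/\zeta)\,\mathbb E\psi_{\hat\phi}$.

Let $a\ge0$. Apply (7) to each nonempty $S_t^\pm$ with $\theta=\pm ta\,\mathrm{sign}(\gamma\cdot D)$, and integrate. This gives

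$$W\ge a|\gamma\cdot D|-a|(\gamma-\tilde\gamma)\cdot D|-\frac{a^2}2\big(R(x)+R(x')\big),\tag{8}$$

where

$$R(x)=\sum_\pm\int_\zeta^{1/\zeta}t\,f_{S_t^\pm}(x)\,\mathbf 1[S_t^\pm\ne\emptyset]\,dt\le\frac12\sum_i\gamma_i^2x_i+\lambda\|\gamma\|_\infty^2.$$

We bound the expectations of the three terms in (8).

First, $\mathbb E|\gamma\cdot D|=\kappa z$, where $\kappa=\mathbb E|\mathcal N(0,1)|=0.797\ldots$.

Second, $|\gamma_i-\tilde\gamma_i|\le\zeta+(|\gamma_i|-1/\zeta)_+\le\zeta+\zeta\gamma_i^2/4$. Since $\|D\|_1\le2$, it follows that $\mathbb E|(\gamma-\tilde\gamma)\cdot D|\le4\zeta$.

Third, $\mathbb Ee^{\gamma_i^2/4}\le\sqrt2$, so Jensen's inequality gives $\mathbb E\|\gamma\|_\infty^2\le\Lambda:=4\log(2n)$. Hence $\mathbb ER(x)\le\Lambda f_\Sigma(x)$.

With $a=\kappa\sigma g/\Lambda$, and since $4/\kappa\le6$, we obtain

$$\mathbb EW\ge\frac{\kappa^2\sigma}\Lambda\Big[gz-\sigma g^2\,\frac{f_\Sigma(x)+f_\Sigma(x')}2-6\zeta\Big].$$

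Now use $g^2f_\Sigma\le bg^2+(f_\Sigma-b)_+$, and average over $Q$, whose marginals agree:

$$8\log(1/\zeta)\,\mathbb EV_Q(\hat\phi)\ge\frac{\kappa^2\sigma}\Lambda\big(J_Q(\Sigma,b)-6\zeta\big).$$

The lemma follows because $32/\kappa^2<51$. $\square$

**Lemma 4.** *If $X\sim\pi$ and $B$ is the click of a row $\phi$, then $V_\pi(\phi)\le8\,I(X;B)$.*

*Proof.* The click probability is $p=1-e^{-f_\phi(X)}$. Relative entropy dominates squared Hellinger distance, so

$$I(X;B)\ge\mathbb E\big(\sqrt p-\sqrt{\mathbb Ep}\big)^2\ge\mathrm{Var}\sqrt p.$$

The map $y\mapsto\sqrt{1-e^{-y^2}}$ has derivative at least $1/e$ on $(0,1]$. By (1), it follows that $\mathrm{Var}\sqrt p\ge e^{-2}V_\pi(\phi)$. $\square$

*Proof of Theorem 1.* Fix $\phi\in[0,1]^n$, and consider a round that starts from the posterior $\pi$.

**One row.** Condition on $\phi_1,\dots,\phi_k$. The integrand in (5) has absolute value at most $2$. Hence $|J_{\hat Q_k}-J_{Q_k}|\le2\|\hat Q_k-Q_k\|_1$ uniformly. There are $L^2$ pairs, so our sample size gives $\mathbb E\|\hat Q_k-Q_k\|_1\le\zeta/4$. Step 2 therefore maximizes $J_{Q_k}$ to within $2\zeta$ in expectation. Lemmas 2 and 3 give

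$$V_{Q_k}(\phi)\le9\sigma V_\pi(\phi)+\frac\rho{2\sigma}\,\mathbb EV_{Q_k}(\phi_{k+1})+5\zeta.\tag{9}$$

**One round.** Given the earlier clicks and coins, the rows of this round are independent of the true signal. Condition on all $M$ rows, and let $B_1,\dots,B_M$ be their clicks. Then

$$V_{Q_k}(\phi)=\mathbb E\,\mathrm{Var}\big(\sqrt{f_\phi(X)}\,\big|\,B_1,\dots,B_k\big),$$

which is nonincreasing in $k$. Lemma 4, applied to each posterior, and the chain rule give

$$\sum_{k=0}^{M-1}V_{Q_k}(\phi_{k+1})\le8\,I(X;B_1,\dots,B_M)\le8\log L.\tag{10}$$

Let $\pi_j$ be the posterior after round $j$, and put $v_j=\mathbb EV_{\pi_j}(\phi)$. Average (9) over $k$, take expectations and use (10). We find

$$v_j\le9\sigma_jv_{j-1}+\frac{4\rho\log L+5}{M\sigma_j}=9\sigma_jv_{j-1}+\frac\delta{36\sigma_j}.$$

**All rounds.** We have $v_0\le1$. If $v_{j-1}\le\delta^{1-2^{-(j-1)}}$, then with $\sigma_j=\delta^{2^{-j}}/18$ each term on the right is at most $\frac12\delta^{1-2^{-j}}$. By induction,

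$$v_r\le\delta^{1-2^{-r}}=\delta^{1/\alpha_r}\le\frac{\varepsilon^2}{4m}.\tag{11}$$

**Simulation.** For any random variable $f\ge0$,

$$\mathbb E\big(\sqrt f-\sqrt{\mathbb Ef}\big)^2=2\,\mathbb Ef-2\sqrt{\mathbb Ef}\;\mathbb E\sqrt f\le2\,\mathrm{Var}\sqrt f.$$

Since $f_\phi$ is affine, $f_\phi(\hat X)$ is the posterior mean of $f_\phi(X)$. Hence (11) implies

$$\mathbb E\Big(\sqrt{f_\phi(X)}-\sqrt{f_\phi(\hat X)}\Big)^2\le\frac{\varepsilon^2}{2m}.\tag{12}$$

Two product Poisson laws with means $(a_k)$ and $(a'_k)$ have Hellinger affinity $e^{-d/2}$, where $d=\sum_k(\sqrt{a_k}-\sqrt{a'_k})^2$. Their total variation distance is thus at most $\sqrt{1-e^{-d}}\le\sqrt d$. Apply this conditionally on $(X,\hat X)$, sum (12) over the $m$ rows of $\Phi$, and use Jensen's inequality. The distance in (2) is at most $\varepsilon/\sqrt2$.

The same bound holds with $X$ replaced by a label $C$. Since $\hat Y_\Phi$ is generated from $Y$, we have $I(C;Y)\ge I(C;\hat Y_\Phi)$. Lemma 1 now gives (3). $\square$

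*Proof of Proposition 1.* The case $\lambda=0$ is trivial. Otherwise, run one round with $\sigma=1/2$. All rates lie in $[\lambda,2\lambda]$. In the proof of Lemma 2, choose instead a grid point with $2\lambda\le b\le4\lambda+\zeta$. The excess term vanishes, and $bg^2\le(\sqrt f-\sqrt{f'})^2+\zeta$. Hence $J_Q(\phi\phi^T,b)\ge V_Q(\phi)-\zeta$.

Inequality (9) becomes $V_{Q_k}(\phi)\le2\rho\,\mathbb EV_{Q_k}(\phi_{k+1})+9\zeta$. By (10), $v_1\le(16\rho\log L+9)/M$. This is at most $\varepsilon^2/4m$ for some $M=O(\ell^3m/\varepsilon^2)$, and the simulation step is unchanged. $\square$

## 3 Proof of Theorem 2

The signal will have $r$ nested layers of background and a faint payload. Each layer hides everything beneath it from a mask that ignores the structure of a given graph. A proper coloring yields fixed masks that avoid all the layers at once. A designer who cannot find large independent sets can remove only one layer per round.

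**The instance.** Let $\mathcal G$ be a graph on a set $\mathcal V$ of $N$ vertices, and write $w\sim w'$ for adjacency. Take $N$ large enough that $\log N\ge1+1/\eta$ and that $K\ge2$ below. Put

$$K=\lfloor N^{2^{1-r}}\rfloor,\qquad P=\Big\lceil\frac{24\,r\log N}\eta\Big\rceil,\qquad\beta_j=K^{2^{r+1-j}-1}\ \ (1\le j\le r+1),\qquad Z=2\beta_1.$$

Then $\beta_{r+1}=1$, and for $1\le j\le r$,

$$\beta_j=K\beta_{j+1}^2,\qquad\sum_{i>j}\beta_i\le2\beta_{j+1},\qquad\beta_{j+1}\le N/K.\tag{13}$$

The coordinates are the pairs $(u,p)\in\mathcal V^r\times\{1,\dots,P\}$. For a string $w$ of at most $r$ vertices, let $U_w$ be the uniform probability vector on the coordinates whose first part $u$ begins with $w$.

Draw keys $v\in\mathcal V^r$ and a payload $z\in\{0,1\}^P$, uniformly and independently. Set $\lambda=0$ and $X=\sum_{j=1}^{r+1}X^{(j)}$, where

$$X^{(j)}=\frac{\beta_j}{ZN}\sum_{w\sim v_j}U_{(v_{<j},\,w)}\quad(j\le r),\qquad X^{(r+1)}=\frac1{ZP}\sum_{p=1}^Pz_p\,e_{(v,p)}.$$

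Here $e_{(v,p)}$ is a standard basis vector. Entrywise,

$$X^{(j)}\le\frac{\beta_j}Z\,U_{v_{<j}}\qquad(1\le j\le r+1),\tag{14}$$

so (1) holds. The instance has $n=N^rP$ and $L=N^r2^P$. The label is $C=z$. Because the counts depend on $(v,z)$ only through $X$, every design satisfies $I(X;Y)=I(v,z;Y)$.

For an integer $q\ge1$, put

$$m=q^rP^2Z=2q^rP^2K^{2^r-1}.\tag{15}$$

**Lemma 5.** *If $\mathcal G$ is $q$-colorable, some $\Phi\in\{0,1\}^{m\times n}$ satisfies*

$$I(X;Y_\Phi)\ge I(z;Y_\Phi)\ge P/4-r\log N.$$

*Proof.* Fix a proper coloring. For each color sequence $(k_1,\dots,k_r)$ and each $p$, take the mask of all coordinates $(u,p)$ in which $u_j$ has color $k_j$ for every $j$. Repeat each mask $ZP$ times. This uses $m$ rows.

Consider the masks with the color sequence of $v$. They miss every layer $j\le r$, since that layer is supported where $u_j$ is adjacent to $v_j$. The total count of the $p$-th such mask is therefore $\mathrm{Pois}(z_p)$. Whether this count is nonzero carries

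$$h\big(\tfrac{1-1/e}2\big)-\tfrac12h(1/e)>\tfrac14$$

nats about $z_p$, independently over $p$. Thus $I(z;Y_\Phi\mid v)\ge P/4$. Removing the conditioning loses at most $H(v)=r\log N$. $\square$

**Lemma 6.** *Suppose an $r$-round designer with at most $M$ rows in total achieves*

$$I(X;Y)\ge\eta\,(P/4-r\log N)-1/\eta\tag{16}$$

*on this instance. Then one simulated run of the designer, with polynomial additional work, produces an independent set of $\mathcal G$ of expected size at least $\eta^2K^{2^r}/(64M)$.*

*Proof.* Let $\mathbb P$ be the true law of $(v,z,Y)$. Let $\mathbb H$ be its law in a *hybrid run*, in which the counts of round $j$ are generated from $X^{(1)}+\dots+X^{(j)}$ in place of $X$. Under $\mathbb H$:

- the payload $z$ is independent of $(v,Y)$;
- the rows of round $j$, together with $v_{<j}$, are independent of $(v_j,\dots,v_r,z)$.

**The two laws are far apart.** Let $\theta=d_{\rm TV}(\mathbb P,\mathbb H)$. By Lemma 1, under $\mathbb P$,

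$$I(X;Y)\le H(v)+I(z;v,Y)\le r\log N+\theta P+1.$$

Our choices of $P$ and $N$ give $\eta P/8\ge2r\log N+1+1/\eta$. The right side of (16) is therefore at least $r\log N+1+\eta P/8$. Hence $\theta\ge\eta/8$, and Pinsker's inequality yields

$$D_{\rm KL}(\mathbb H\,\|\,\mathbb P)\ge\eta^2/32.\tag{17}$$

**The contribution of one row.** For a row $\phi$ of round $j$, define

$$a_w=\phi\cdot U_{(v_{<j},\,w)},\qquad d_w=\sum_{w'\sim w}a_{w'},\qquad\Gamma(\phi)=\sum_{w:\,a_w>0}\frac{a_w}{a_w+d_w}.$$

Its hybrid rate is $f=\phi\cdot\sum_{i\le j}X^{(i)}$. Its true rate is $f+s$, where $s=\phi\cdot\sum_{i>j}X^{(i)}$. By the chain rule, $D_{\rm KL}(\mathbb H\,\|\,\mathbb P)$ is the $\mathbb H$-expectation of the sum, over all rows, of

$$\Delta=D_{\rm KL}\big(\mathrm{Pois}(f)\,\|\,\mathrm{Pois}(f+s)\big)=s-f\log(1+s/f)\le\min\Big\{s,\frac{s^2}{2f}\Big\},$$

with $\Delta=s$ when $f=0$.

Condition on $v_{<j}$, on the rows of round $j$, and on $v_j=w$. The deeper keys remain uniform. By (13), (14) and the definition of layer $j$,

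$$s\le\frac{2\beta_{j+1}}Z,\qquad\mathbb Es\le\frac{2\beta_{j+1}}Z\,a_w,\qquad f\ge\frac{\beta_j\,d_w}{ZN}.$$

There are three cases. If $a_w=0$, then $\mathbb E\Delta=0$. If $a_w>d_w$, then

$$\mathbb E\Delta\le\frac{2\beta_{j+1}}Z\le\frac{2N}{KZ}\le\frac{4N}{KZ}\cdot\frac{a_w}{a_w+d_w}.$$

If $0<a_w\le d_w$, then

$$\mathbb E\Delta\le\frac{4\beta_{j+1}^2a_w}{Z^2}\cdot\frac{ZN}{2\beta_jd_w}=\frac{2N}{KZ}\cdot\frac{a_w}{d_w}\le\frac{4N}{KZ}\cdot\frac{a_w}{a_w+d_w}.$$

Averaging over the uniform key $v_j$ bounds the contribution of the row by $4\Gamma(\phi)/(KZ)=2\Gamma(\phi)/K^{2^r}$. Summing over at most $M$ rows and using (17), we obtain

$$\mathbb E_{\mathbb H}\max_{\text{rows }\phi}\Gamma(\phi)\ge\frac{\eta^2K^{2^r}}{64M}.\tag{18}$$

**Extracting the set.** Draw $v$ and perform a hybrid run. For each row, give every vertex $w$ with $a_w>0$ an independent exponential clock of rate $a_w$. Keep the vertices whose clocks ring before those of all their neighbors. The kept vertices form an independent set. Vertex $w$ is kept with probability $a_w/(a_w+d_w)$, so the set has expected size $\Gamma(\phi)$. Output the largest of these sets and apply (18). $\square$

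*Proof of Theorem 2.* Suppose that a designer as in (a) or (b) exists. Given an $N$-vertex graph, put $q=q(N)=\lfloor N^{\eta/(2r+2)}\rfloor$ and build the instance, with $m$ as in (15). Its size and $m$ are polynomial in $N$. For large $N$ we have $m\ge2K^{2^{r-1}}\ge N$, so $n,L\le m^{O(1)}$.

If the graph is $q$-colorable, then (4) and Lemma 5 imply (16). The version of (4) for the label also implies (16), since $I(X;Y)\ge I(z;Y)$.

In case (a), (15) and $\alpha_r\le2$ give $m^{\alpha_r}\le(2q^rP^2)^2K^{2^r}$. Therefore

$$\frac{K^{2^r}}M\ge\frac{N^\eta}{4q^{2r}P^4}.$$

In case (b), we have $r=1$, $K=N$, $n=NP$ and $m=2qP^2N$. Therefore

$$\frac{K^2}M\ge\frac{N^\eta}{2qP^3}.$$

In both cases, for large $N$, Lemma 6 yields an independent set of expected size at least $2q$. Its size is at most $N$, so it reaches $q$ with probability at least $1/N$. By repetition, we obtain a randomized polynomial-time algorithm for the following task, with exponentially small failure probability:

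$$\text{given a }q(N)\text{-colorable }N\text{-vertex graph, find an independent set of size at least }q(N).\tag{19}$$

Now take any graph with $N_0$ vertices and chromatic number $\chi$, where $N_0$ is large. Put $q_0=q(\lceil\sqrt{N_0}\rceil)\le\sqrt{N_0}$. While more than $\sqrt{N_0}$ vertices remain, run the algorithm on the remaining graph and remove its output as a color class. Stop if it fails. Finally, give each remaining vertex its own color.

If $\chi\le q_0$, then with high probability every call succeeds, and at most $N_0/q_0+\sqrt{N_0}\le2N_0/q_0$ colors are used. If $\chi>q_0$, at most $N_0\le(N_0/q_0)\chi$ colors are used. We have thus approximated $\chi$ within $2N_0/q_0=N_0^{1-\Omega(1)}$. By H1, $\mathrm{NP}\subseteq\mathrm{BPP}$. $\square$

## 4 Proof of Corollary 1

For the stated number of rounds, $2^r-1\ge\log_2(m/\varepsilon^2)$. Hence $(m/\varepsilon^2)^{\alpha_r}\le2m/\varepsilon^2$. Since $r=O(\ell)$, the first claim follows from Theorem 1.

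For the converse, note that Lemmas 5 and 6 do not require $r$ to be constant. Given an $N$-vertex graph, take

$$r=\Big\lfloor\tfrac16\log_2\log_2N\Big\rfloor,\qquad q=q(N)=\Big\lfloor2^{(\log_2N)^{4/5}}\Big\rfloor.$$

The instance has size $N^{O(r)}$, which is quasi-polynomial. For large $N$ we have $K\le m\le N^3$, so the designer uses at most $\frac17\log_2\log_2m\le r$ rounds. Moreover $\log_2K\ge(\log_2N)^{5/6}$, while $r\log_2q=o\big((\log_2N)^{5/6}\big)$. By (15),

$$\frac{K^{2^r}}M\ge\frac K{2q^rP^2(\log N)^{O(1)}}\ge\frac{128\,q}{\eta^2}$$

for large $N$. Lemmas 5 and 6 therefore solve task (19) in randomized quasi-polynomial time.

The coloring procedure above then approximates the chromatic number within

$$\frac{2N_0}{q_0}=\frac{N_0}{2^{\Omega((\log_2N_0)^{4/5})}}.$$

Since $4/5>3/4$, H2 gives bounded-error quasi-polynomial-time algorithms for all of NP. $\square$
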